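\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Opt}{\Gamma^*_{\leq,\lambda}}

\title{A Short Proof of the Barycentric Projection Theorem\\
for Partial Gromov-Wasserstein Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partial Gromov-Wasserstein (PGW) problem compares measures that live on
different spaces and may have different masses. Its linearization, LPGW, was
introduced by Bai, Kothapalli, Du, Diaz Martin and Kolouri. Their main theorem
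says that, for an inner-product gauge on the target, the barycentric projection
of an optimal PGW plan is optimal for the projected target. We derive this from
one bias-variance identity: projection lowers the cost of a plan by a
non-negative variance term, and no competitor saves more than the original plan
does. The argument covers general finite measures and an arbitrary gauge on the
reference space. We also give a short proof of the metric property of LPGW that
needs neither auxiliary points nor a reduction to the balanced problem.
\end{abstract}

\section{Introduction}

\textbf{Linearized optimal transport and barycentric projection.}
Linear optimal transport \cite{wang} represents each measure in a data set by a
map defined on one reference measure. When an optimal plan splits mass, the map
is obtained by sending each reference point to the mean of its targets. For the
quadratic Wasserstein cost, this barycentric projection is an optimal map onto
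its image \cite[Proposition II.4]{beier}. Beier, Beinert and Steidl \cite{beier}
carried the linearization over to the Gromov-Wasserstein (GW) distance of
M\'emoli \cite{memoli}.

\textbf{Partial GW and its linearization.}
Bai et al.\ \cite{lpgw} linearized the PGW distance of \cite{pgw}. Their main
theorem \cite[Theorem 3.2]{lpgw} justifies barycentric projection in that
setting. To prove it, they expand the squared loss for four plans and match the
cross terms by a computation from the balanced case. The remaining terms depend
on the marginals, which are no longer fixed. These are handled by a lemma on
glued plans, Jensen's inequality against a difference of product measures, and
the cancellation of two remainders. The same paper proves a metric property for
LPGW. Its triangle inequality is reduced to a balanced problem on spaces
enlarged by four auxiliary points.

\textbf{Variance decompositions and gluing of partial plans.}
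The closest precedents for our argument concern finite spaces and balanced
plans. In that setting, Nguyen and Tsuda \cite{nguyen} average the target gauge
along an optimal plan and show that the identity coupling is optimal for the
result. Wilson, Needham and Srivastava \cite[Theorem 1]{wilson} split the GW
cost into the projected cost and a variance. For general probability measures,
Mroueh \cite{mroueh} applies the corresponding conditional Jensen inequality to
the inner-product loss. In the balanced problem the variance term is the same
for all competitors. In the partial problem it is not, and our observation is
that it is monotone in the right direction. For the triangle inequality, we glue
two partial plans over the common part of their middle marginals. This device is
due to earlier work: it is used by Piccoli and Rossi \cite{piccoli} for
generalized Wasserstein distances, and by Gong, Nietert and Goldfeld
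\cite[Proposition 2.1]{gong} for mass-constrained partial GW.

\textbf{Contributions.}
\begin{itemize}
\item We prove all three parts of \cite[Theorem 3.2]{lpgw}. One identity,
\eqref{eq:key} below, replaces the expansions, the cross-term computation, the
Jensen estimate and the remainders. The only result cited in the proof is the
disintegration theorem.
\item We prove the metric property \cite[Appendix F.5]{lpgw} directly. An
inequality between four total masses replaces the enlarged spaces.
\end{itemize}

\section{Background}

\subsection{The Partial Gromov-Wasserstein Distance}

We write $\mathcal M_+(A)$ for the finite non-negative Borel measures on $A$,
$|\eta|$ for the mass of $\eta$, and $\langle f,\eta\rangle$ for $\int f\,d\eta$.
A \textbf{gauged measure space} (gm-space) $\X=(X,g_X,\mu)$ consists of a
non-empty compact convex subset $X$ of a Euclidean space, a measure
$\mu\in\mathcal M_+(X)$, and a symmetric Borel function
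$g_X\in L^2(\mu^{\otimes2})$. Given a second gm-space $\Y=(Y,g_Y,\nu)$, let
\[
\Gamma_\leq(\mu,\nu):=\{\sigma\in\mathcal M_+(X\times Y):
\sigma_X\leq\mu,\ \sigma_Y\leq\nu\},
\]
where $\sigma_X,\sigma_Y$ are the marginals of $\sigma$. Fix $\lambda>0$. The
\textbf{PGW problem} is to minimize
\[
\langle|g_X-g_Y|^2,\sigma^{\otimes2}\rangle
+\lambda\bigl(|\mu^{\otimes2}-\sigma_X^{\otimes2}|
+|\nu^{\otimes2}-\sigma_Y^{\otimes2}|\bigr)
\]
over $\sigma\in\Gamma_\leq(\mu,\nu)$. The penalty equals
$\lambda(|\mu|^2+|\nu|^2-2|\sigma|^2)$. Hence, as noted in \cite{pgw}, it is
equivalent to minimize
\begin{equation}\label{eq:J}
J(\sigma):=\iint\bigl(|g_X(x,x')-g_Y(y,y')|^2-2\lambda\bigr)\,
\sigma(dx,dy)\,\sigma(dx',dy'),
\end{equation}
whose formula does not involve $\mu$ or $\nu$. The set of minimizers is denoted
by $\Opt(\X,\Y)$.

\subsection{The Barycentric Projection}

We use the \textbf{disintegration theorem} \cite[Theorem 5.3.1]{ags} in the
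following form. If $A,B$ are compact metric spaces and
$\eta\in\mathcal M_+(A\times B)$, then $\eta(da,db)=\eta_A(da)\,\eta_a(db)$ for a
Borel family of probability measures $(\eta_a)_{a\in A}$ on $B$, and this family
is unique $\eta_A$-a.e.

For $\gamma\in\mathcal M_+(X\times Y)$, write
$\gamma(du,dy)=\gamma_X(du)\,\gamma_u(dy)$. The \textbf{barycentric projection}
of $\gamma$ is the Borel map
\[
\T_\gamma(u):=\int_Y y\,\gamma_u(dy),
\]
which takes values in $Y$ by convexity. The projected plan, measure and space are
\[
\widetilde\gamma:=(\id\times\T_\gamma)_\#\gamma_X,\qquad
\widetilde\nu:=(\T_\gamma)_\#\gamma_X,\qquad
\widetilde\Y_\gamma:=(Y,g_Y,\widetilde\nu).
\]
We say that $\gamma$ is \textbf{induced by a map} $T$ if
$\gamma=(\id\times T)_\#\gamma_X$.

\subsection{The Linear Partial Gromov-Wasserstein Discrepancy}

Let $\Y^i=(Y^i,g_{Y^i},\nu^i)$ be gm-spaces and let $\gamma^i\in\Opt(\X,\Y^i)$.
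Denote by $\Gamma_\leq(\gamma^1,\gamma^2;\mu)$ the set of
$\theta\in\mathcal M_+(X\times Y^1\times Y^2)$ whose $(X\times Y^i)$-marginal is
at most $\gamma^i$ for $i=1,2$. Each such $\theta$ has a distortion and a mass
penalty,
\[
D(\theta):=\|g_{Y^1}-g_{Y^2}\|_{L^2(\theta^{\otimes2})},\qquad
P(\theta):=\lambda\bigl(|\nu^1|^2+|\nu^2|^2-2|\theta|^2\bigr)\geq0 .
\]
The \textbf{LPGW discrepancy} of \cite{lpgw}, conditioned on the two plans, is
\begin{equation}\label{eq:lpgw}
LPGW_\lambda(\Y^1,\Y^2;\X,\gamma^1,\gamma^2)
:=\inf_{\theta\in\Gamma_\leq(\gamma^1,\gamma^2;\mu)}
\bigl(D(\theta)^2+P(\theta)\bigr).
\end{equation}
Its infimum over all optimal $\gamma^1,\gamma^2$ is written
$LPGW_\lambda(\Y^1,\Y^2;\X)$. Finally, set
$\gamma^i_c:=(\nu^i)^{\otimes2}-(\gamma^i_{Y^i})^{\otimes2}$, so that
$|\gamma^i_c|=|\nu^i|^2-|\gamma^i|^2$.

\section{Barycentric Projection and the Metric Property of LPGW}

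We first state the projection theorem. It is proved in Appendix~\ref{app:bp}.

\begin{theorem}[{\cite[Theorem 3.2]{lpgw}}]\label{thm:bp}
Let $\X,\Y,\Y^1,\Y^2$ be gm-spaces and let $\gamma\in\mathcal M_+(X\times Y)$.
\begin{enumerate}[(1)]
\item If $\gamma$ is induced by a map $T$, then $\T_\gamma=T$ holds
$\gamma_X$-a.e.
\item Suppose that $g_Y$ is a real multiple of an inner product on the ambient
space of $Y$. If $\gamma\in\Opt(\X,\Y)$, then
$\widetilde\gamma\in\Opt(\X,\widetilde\Y_\gamma)$.
\item Suppose that $\gamma^i\in\Opt(\X,\Y^i)$, $i=1,2$, are induced by maps.
Then $\widetilde\gamma^i\in\Opt(\X,\widetilde\Y_{\gamma^i})$, and
\[
LPGW_\lambda(\Y^1,\Y^2;\X,\gamma^1,\gamma^2)
=LPGW_\lambda(\widetilde\Y_{\gamma^1},\widetilde\Y_{\gamma^2};\X,
\widetilde\gamma^1,\widetilde\gamma^2)+\lambda(|\gamma^1_c|+|\gamma^2_c|).
\]
\end{enumerate}
\end{theorem}

The substance is part (2). To prove it, we consider plans that first move mass
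from $x$ to another reference point $u$. From $u$, the mass is either spread
according to $\gamma_u$ or sent to the mean $\T_\gamma(u)$. The first option
costs more than the second by a variance that depends only on how much mass
passes through each $u$. That amount is at most $\gamma_X$, with equality for
$\gamma$ itself.

We turn to the metric property. Write $\Y^1\sim\Y^2$ if their GW distance is
zero, that is, if $g_{Y^1}=g_{Y^2}$ holds $\pi^{\otimes2}$-a.e.\ for some measure
$\pi$ with marginals $\nu^1$ and $\nu^2$. For a target $\Y$, consider the
condition
\begin{equation}\label{eq:large}
|\nu|\leq|\mu|\qquad\text{and}\qquad
|g_X-g_Y|^2\leq2\lambda\ \text{ on }\
(\operatorname{supp}\mu\times\operatorname{supp}\nu)^2 .
\end{equation}

\begin{proposition}[{cf.\ \cite[Appendix F.5]{lpgw}}]\label{pro:metric}
Suppose that all gauges are continuous.
\begin{enumerate}[(1)]
\item Let $\gamma^i\in\Opt(\X,\Y^i)$ for $i=1,2,3$, and put
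$L_{ij}:=LPGW_\lambda(\Y^i,\Y^j;\X,\gamma^i,\gamma^j)$. Then
$L_{ij}=L_{ji}\geq0$ and $\sqrt{L_{13}}\leq\sqrt{L_{12}}+\sqrt{L_{23}}$.
\item If $LPGW_\lambda(\Y^1,\Y^2;\X)=0$, and in particular if $L_{12}=0$, then
$\Y^1\sim\Y^2$.
\item If $\Y^1\sim\Y^2$ and $\Y^1$ satisfies \eqref{eq:large}, then $L_{12}=0$
for some optimal $\gamma^1,\gamma^2$.
\end{enumerate}
Consequently, $LPGW_\lambda(\cdot,\cdot;\X)^{1/2}$ is a metric modulo $\sim$ on
any family of targets that satisfy \eqref{eq:large} and have a unique optimal
plan from $\X$.
\end{proposition}

The proof is in Appendix~\ref{app:metric}. In \cite{lpgw} the gauges are powers
of metrics, $|\nu|\leq|\mu|$, and $2\lambda\geq\sup g_X^2+\sup g_Y^2$, with the
suprema taken over the supports. These hypotheses imply \eqref{eq:large},
because $(a-b)^2\leq a^2+b^2$ for $a,b\geq0$. The triangle inequality is
displayed in \cite{lpgw} without square roots, although the argument there
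estimates the square roots. Remark~\ref{rem:root} shows that they are necessary.

\section{Summary}

Barycentric projection preserves optimality in the PGW problem because the
variance it removes is largest for the plan that defines it. The LPGW triangle
inequality follows from gluing over the common part of two partial plans. Both
arguments work directly with partial plans between general finite measures.

\appendix

\section{Proof of Theorem \ref{thm:bp}}\label{app:bp}

\subsection{Clarification}

The statement in \cite{lpgw} prints $\gamma$ and $d_Y$ in the definition of the
projected space, where $\gamma_X$ and $g_Y$ are meant. The Monge assumption in
part (3) refers to the chosen plans $\gamma^1,\gamma^2$, as it does in the proof
given there. The competitor $\rho^\sharp$ that we use in Step 3 below is the
glued plan of \cite[Appendix H]{lpgw}. What changes is the way its cost is
compared with that of $\gamma$.

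\subsection{Proof of Theorem \ref{thm:bp}: Parts (1), (3)}

If $\gamma$ is induced by $T$, then $(\delta_{T(u)})_{u\in X}$ is a
disintegration of $\gamma$. Uniqueness gives (1).

In (3), part (1) gives $\widetilde\gamma^i=\gamma^i$ and
$\widetilde\nu^i=\gamma^i_{Y^i}\leq\nu^i$. The plan $\gamma^i$ minimizes $J$ over
$\Gamma_\leq(\mu,\nu^i)$ and lies in the subset
$\Gamma_\leq(\mu,\widetilde\nu^i)$, so it minimizes $J$ there too. The two LPGW
discrepancies are infima over the same set $\Gamma_\leq(\gamma^1,\gamma^2;\mu)$,
and their objectives differ by the constant
$\lambda\sum_{i}(|\nu^i|^2-|\widetilde\nu^i|^2)
=\lambda(|\gamma^1_c|+|\gamma^2_c|)$. \qed

\subsection{Proof of Theorem \ref{thm:bp}: Part (2)}

\textbf{Notation setup.}
Put $m:=\gamma_X$ and $\T:=\T_\gamma$. Let $\rho(dx,du)$ be any measure on
$X\times X$ with marginals $\rho_1\leq\mu$ and $\rho_2\leq m$. Define two
measures on $X\times Y$ by
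\[
\rho^\sharp(dx,dy):=\int_{u\in X}\rho(dx,du)\,\gamma_u(dy),\qquad
\rho^\flat(dx,dy):=\int_{u\in X}\rho(dx,du)\,\delta_{\T(u)}(dy).
\]
Then $\rho^\sharp\in\Gamma_\leq(\mu,\nu)$, since its marginals are $\rho_1$ and
$\int\gamma_u\,\rho_2(du)\leq\int\gamma_u\,m(du)=\gamma_Y$.

\medskip\noindent\textbf{Step 1. The bias-variance identity.}
By bilinearity, the mean of $g_Y$ under the probability measure
$\gamma_u\otimes\gamma_{u'}$ is $g_Y(\T(u),\T(u'))$. Let $V(u,u')\geq0$ be its
variance. For every $a\in\mathbb R$,
\[
\iint|a-g_Y(y,y')|^2\,\gamma_u(dy)\,\gamma_{u'}(dy')
=|a-g_Y(\T(u),\T(u'))|^2+V(u,u').
\]
Take $a=g_X(x,x')$, subtract $2\lambda$ from both sides, and integrate against
$\rho(dx,du)\,\rho(dx',du')$. This gives
\begin{equation}\label{eq:key}
J(\rho^\sharp)=J(\rho^\flat)+\langle V,\rho_2^{\otimes2}\rangle .
\end{equation}
All terms are finite, because $g_X\in L^2(\mu^{\otimes2})$ and $g_Y$ is bounded.

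\medskip\noindent\textbf{Step 2. Every competitor has the form $\rho^\flat$.}
Let $\sigma\in\Gamma_\leq(\mu,\widetilde\nu)$. Disintegrate
$\widetilde\gamma(du,dz)=\widetilde\nu(dz)\,\kappa_z(du)$ and set
\[
\rho(dx,du):=\int_{z\in Y}\sigma(dx,dz)\,\kappa_z(du).
\]
Then $\rho_1=\sigma_X\leq\mu$ and
$\rho_2=\int\kappa_z\,\sigma_Y(dz)\leq\int\kappa_z\,\widetilde\nu(dz)=m$.
Since $\widetilde\gamma$ is concentrated on the graph of $\T$, the measure
$\kappa_z$ is concentrated on $\T^{-1}(z)$ for $\widetilde\nu$-a.e.\ $z$, and
hence for $\sigma_Y$-a.e.\ $z$. Therefore $\rho^\flat=\sigma$.

\medskip\noindent\textbf{Step 3. Comparison with the diagonal.}
The measure $\Delta:=(\id\times\id)_\#m$ satisfies $\Delta^\sharp=\gamma$,
$\Delta^\flat=\widetilde\gamma$ and $\Delta_1=\Delta_2=m\leq\mu$. Subtracting
\eqref{eq:key} for $\Delta$ from \eqref{eq:key} for $\rho$, we obtain
\begin{equation}\label{eq:gap}
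J(\sigma)-J(\widetilde\gamma)
=\bigl(J(\rho^\sharp)-J(\gamma)\bigr)
+\langle V,\,m^{\otimes2}-\rho_2^{\otimes2}\rangle .
\end{equation}
The first term on the right is non-negative because $\gamma$ is optimal. The
second is non-negative because $V\geq0$ and $\rho_2\leq m$. Thus
$\widetilde\gamma$, which belongs to $\Gamma_\leq(\mu,\widetilde\nu)$, minimizes
$J$ over that set. \qed

\begin{remark}
Identity \eqref{eq:gap} holds for every $\gamma\in\Gamma_\leq(\mu,\nu)$. So if
the cost of $\gamma$ is within $\varepsilon$ of the optimum, the same is true of
$\widetilde\gamma$ in the projected problem. Also, if $\gamma$ couples $\mu$
with $\nu$ and $\sigma$ couples $\mu$ with $\widetilde\nu$, then all the marginal
inequalities above are equalities. The same lines therefore prove the balanced
statement \cite[Proposition 2.1(3)]{lpgw}.
\end{remark}

\begin{remark}
Lemma H.1(b) of \cite{lpgw} asserts that the glued plan associated with
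$\sigma=\widetilde\gamma$ is $\gamma$. This can fail when $\T$ is not injective.
For $\gamma=\frac12\delta_{(0,0)}+\frac14\delta_{(1,-1)}+\frac14\delta_{(1,1)}$
we have $\T=0$, and the glued plan is $\gamma_X\otimes\gamma_Y$. The argument in
\cite{lpgw} needs only equality of the second marginals, which does hold. Using
$\Delta$ in Step 3 avoids the question.
\end{remark}

\section{Proof of Proposition \ref{pro:metric}}\label{app:metric}

This appendix is independent of Appendix~\ref{app:bp}. We use two standard facts
about finite measures on compact metric spaces. A sequence of bounded mass has a
weakly convergent subsequence, and $\eta_n\to\eta$ weakly implies
$\eta_n^{\otimes2}\to\eta^{\otimes2}$ weakly. Marginal inequalities pass to weak
limits, so the sets $\Gamma_\leq(\mu,\nu)$ are weakly sequentially compact. In
particular, optimal PGW plans exist for continuous gauges.

\subsection{Proof of Proposition \ref{pro:metric}: Part (1)}

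Symmetry and non-negativity are immediate from \eqref{eq:lpgw}. Let
$\theta\in\Gamma_\leq(\gamma^1,\gamma^2;\mu)$ and
$\theta'\in\Gamma_\leq(\gamma^2,\gamma^3;\mu)$, and write $w=(x,y^2)$. The
$w$-marginals of $\theta$ and $\theta'$ are at most $\gamma^2$, so they have
densities $f,h$ with respect to $\gamma^2$ with values in $[0,1]$. Disintegration
gives probability kernels $K,K'$ such that
\[
\theta=f(w)\,\gamma^2(dw)\,K_w(dy^1),\qquad
\theta'=h(w)\,\gamma^2(dw)\,K'_w(dy^3).
\]
Set
\[
\omega:=\min(f,h)(w)\,\gamma^2(dw)\,K_w(dy^1)\,K'_w(dy^3).
\]
Its $(x,y^1,y^2)$-marginal is at most $\theta$, and its $(x,y^2,y^3)$-marginal
is at most $\theta'$. Hence its $(x,y^1,y^3)$-marginal $\theta''$ belongs to
$\Gamma_\leq(\gamma^1,\gamma^3;\mu)$, and Minkowski's inequality in
$L^2(\omega^{\otimes2})$ gives $D(\theta'')\leq D(\theta)+D(\theta')$.

Let $a=|\theta|$, $b=|\theta'|$ and $c=|\theta''|$. Then $c\leq\min(a,b)$ and
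$a+b-c=\int\max(f,h)\,d\gamma^2\leq|\nu^2|$, so
\[
a^2+b^2=c^2+(a+b-c)^2-2(a-c)(b-c)\leq c^2+|\nu^2|^2 .
\]
This is equivalent to $P(\theta'')\leq P(\theta)+P(\theta')$. Since $P\geq0$, it
follows that
\[
L_{13}\leq\bigl(D(\theta)+D(\theta')\bigr)^2+P(\theta)+P(\theta')
\leq\Bigl(\sqrt{D(\theta)^2+P(\theta)}+\sqrt{D(\theta')^2+P(\theta')}\Bigr)^2 .
\]
Take the infimum over $\theta$ and $\theta'$. \qed

\subsection{Proof of Proposition \ref{pro:metric}: Parts (2), (3)}

(2) Choose measures $\theta_n$, each admissible for some pair of optimal plans,
with $D(\theta_n)^2+P(\theta_n)\to0$. Their $(Y^1\times Y^2)$-marginals lie in
$\Gamma_\leq(\nu^1,\nu^2)$ and have a subsequential weak limit $\pi$ in that set.
In the limit,
\[
\langle|g_{Y^1}-g_{Y^2}|^2,\pi^{\otimes2}\rangle=0,\qquad
2|\pi|^2=|\nu^1|^2+|\nu^2|^2 .
\]
The second equality forces $|\pi|=|\nu^1|=|\nu^2|$, so $\pi$ has marginals
$\nu^1$ and $\nu^2$. The first then gives $\Y^1\sim\Y^2$.

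\medskip\noindent
(3) Take $\gamma^1\in\Opt(\X,\Y^1)$. If $|\gamma^1|<|\nu^1|$, add to it the
measure
\[
\frac{(\mu-\gamma^1_X)\otimes(\nu^1-\gamma^1_{Y^1})}{|\mu|-|\gamma^1|}.
\]
The sum has mass $|\nu^1|$, and it lies in $\Gamma_\leq(\mu,\nu^1)$ because
$|\nu^1|\leq|\mu|$. It is still optimal, since \eqref{eq:large} makes the
integrand of \eqref{eq:J} non-positive on the supports. We may thus assume
$|\gamma^1|=|\nu^1|$.

Let $\pi=\nu^1(dy^1)\,\pi_{y^1}(dy^2)$ witness $\Y^1\sim\Y^2$. Set
$\theta:=\gamma^1(dx,dy^1)\,\pi_{y^1}(dy^2)$, and let $\gamma^2$ be its
$(x,y^2)$-marginal. The $(y^1,y^2)$-marginal of $\theta$ is at most $\pi$. Hence
$\gamma^2\in\Gamma_\leq(\mu,\nu^2)$ and $g_{Y^1}=g_{Y^2}$ holds
$\theta^{\otimes2}$-a.e., so $J(\gamma^2)=J(\gamma^1)$. This cost-preserving
transfer applies to any partial plan and in either direction. The two PGW
problems therefore have the same minimum, and $\gamma^2$ is optimal. Finally,
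$\theta\in\Gamma_\leq(\gamma^1,\gamma^2;\mu)$ has $D(\theta)=0$ and
$|\theta|=|\nu^1|=|\nu^2|$, so $L_{12}=0$.

\medskip
When optimal plans are unique, $LPGW_\lambda(\Y^i,\Y^j;\X)=L_{ij}$. On a family
as in the proposition, parts (1)--(3) then say that the square root of this
quantity is a pseudo-metric that vanishes exactly on equivalent pairs. This
proves the last assertion. \qed

\begin{remark}\label{rem:root}
The triangle inequality fails without square roots. Take $\lambda=5$,
$\X=(\{0\},0,\delta_0)$ and
$\Y^t=([0,t],|y-y'|,\frac12\delta_0+\frac12\delta_t)$ for $t=1,2,3$. Every
squared difference of gauges is less than $2\lambda$, so adding mass strictly
lowers the objectives in \eqref{eq:J} and \eqref{eq:lpgw}. Thus
$\delta_0\otimes\nu^t$ is the unique optimal plan, and $L_{st}$ is a minimum over
couplings of $\nu^s$ and $\nu^t$. A coupling costs $\frac12(s^2+t^2)-2stp$, where
$p\leq\frac12$ is the probability that two independent samples from it differ in
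both coordinates. The monotone coupling has $p=\frac12$. Hence
$L_{st}=\frac12(s-t)^2$, and $L_{13}=2>1=L_{12}+L_{23}$.
\end{remark}

\end{document}
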